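\documentclass[a4paper,oneside]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{A sharp threshold for the asymptotic regularity\\ of a method of alternating resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}
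\maketitle

\begin{abstract}
Dinis and Pinto obtained quasi-rates of asymptotic regularity for the method of alternating resolvents of Boikanyo and Moro\c{s}anu. We ask when these can be replaced by rates. For bounded step sizes the answer is governed by the discrepancy between the two sequences of step sizes. A rate common to all pairs of operators and all step sizes with discrepancy at most $D(m)$ over $m$ steps exists if and only if $\sum_j 1/D(2^{2^j})=\infty$. The critical growth is therefore $\log\log m$. We determine the worst-case residual up to a constant factor in the exponent; for bounded discrepancy it is a negative power of $\log n$. We also construct a computable linear instance in which every rate of asymptotic regularity computes the halting problem.
\end{abstract}

\section{Introduction}

This paper concerns the speed at which a method of alternating resolvents produces approximate common zeros of two maximal monotone operators.

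Let $\A,\B$ be maximal monotone operators on a real Hilbert space $H$, with $S:=\A^{-1}(0)\cap\B^{-1}(0)\neq\emptyset$. Alternating their resolvents gives weak convergence to a point of $S$ \cite{BCR,BM11}. Boikanyo and Moro\c{s}anu \cite{BM13} added an anchor $u\in H$, in the manner of Halpern, and studied
\begin{equation}\label{MAR}\tag{\textsf{MAR$^\star$}}
\begin{cases}
y_{2n+1}=J^{\A}_{\beta_n}\left(\alpha_nu+(1-\alpha_n)y_{2n}\right)\\
y_{2n+2}=J^{\B}_{\mu_n}\left(\lambda_nu+(1-\lambda_n)y_{2n+1}\right).
\end{cases}
\end{equation}
We allow weights $\alpha_n,\lambda_n\in[0,1)$, so that the unanchored method is included. We fix $R>1$ and always assume that the step sizes satisfy $\beta_n,\mu_n\geq1/R$. The following conditions will be referred to.
\begin{enumerate}[($C_1$)]
\item $\alpha_n\to0$
\item $\lambda_n\to0$
\item $\sum\alpha_n=\infty$ or $\sum\lambda_n=\infty$
\item $\beta_{n+1}/\beta_n\to1$
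\item $\mu_{n+1}/\mu_n\to1$.
\end{enumerate}
For positive weights, strong convergence of $(y_n)$ to the projection of $u$ onto $S$ was proved under $(C_1)$--$(C_5)$ in \cite{BM13}, and under $(C_1)$--$(C_3)$ in \cite[Theorem~8]{BM12}. In particular the \emph{residual}
\[
r(y):=\max\left\{\|y-J^\A_{1/R}y\|,\ \|y-J^\B_{1/R}y\|\right\}
\]
tends to zero along $(y_n)$, that is, the sequence is asymptotically regular.

Dinis and Pinto \cite{DP} analysed both convergence theorems by proof mining. They obtained rates of metastability, and \emph{quasi-rates} for $r(y_n)\to0$. A quasi-rate bounds the position of a long stretch of small residuals, but does not say from which point on all residuals are small.

For the convergence of the iterates themselves, computable rates are known to be unavailable in general \cite{Neu}. Asymptotic regularity usually behaves better. Rates are known for the Halpern-type proximal point algorithm \cite{LP21,CL} and for several related iterations \cite{LP24,DL}, under regularity conditions on the parameters. For a single operator and irregular parameters, rates of metastability are given in \cite{Koh,Sip}. So it is natural to ask whether the quasi-rates of \cite{DP} are an artefact of the proofs analysed there, and if not, what decides whether a rate exists. To our knowledge this has not been considered.

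Under $(C_4)$ and $(C_5)$ a rate does exist, by a short argument (Proposition~\ref{p:slow}). Without them the answer depends on how evenly the step sizes are shared between the two operators.

\begin{definition}
A \emph{gauge} is a nondecreasing function $D:[1,\infty)\to[1,\infty)$. The \emph{discrepancy} of the step sizes on a finite interval $I\subset\N$ is
\[
\Delta(I):=\min_{R^{-2}\leq\rho\leq R^2}\ \max_{I'\subseteq I}\ \Big|\sum_{i\in I'}(\beta_i-\rho\mu_i)\Big|,
\]
where $I'$ ranges over subintervals. The step sizes are \emph{$D$-balanced} if they lie in $[1/R,R]$ and $\Delta(I)\leq D(|I|)$ for every nonempty $I$. We write
\[
\Sigma_D(n):=\sum_{j\geq0,\ 2^{2^j}\leq n}\frac1{D(2^{2^j})}.
\]
\end{definition}

An \emph{instance with bound $N$} is a tuple $(H,\A,\B,u,y_0)$ such that $\norm{u-q},\norm{y_0-q}\leq N$ for some $q\in S$. Given the weights, let $W_D(n)$ be the supremum of $r(y_i)$ over all $i\geq2n$, all instances with bound $1$ and all $D$-balanced step sizes.

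\begin{theorem}\label{t:main}
Assume $(C_1)$ and $(C_2)$, and let $D$ be a gauge. The following are equivalent.
\begin{enumerate}[$(i)$]
\item $\sum_{j\geq0}1/D(2^{2^j})=\infty$.
\item $W_D(n)\to0$.
\item For each choice of $D$-balanced step sizes, there is a rate of asymptotic regularity common to all finite-dimensional linear instances with bound $1$.
\end{enumerate}
Moreover, there are an absolute constant $C$ and a constant $c_R>0$ such that
\begin{equation}\label{e:lower}
W_D(n)\geq c_R\,e^{-C\Sigma_D(n)}\quad\text{for all large }n
\end{equation}
and, if $\alpha_n+\lambda_n=O(n^{-\vartheta})$ for some $\vartheta>0$,
\begin{equation}\label{e:upper}
W_D(n)=O\big(e^{-c_R\Sigma_D(n)}\big).
\end{equation}
\end{theorem}

Thus a discrepancy of order $\log\log m$ permits a uniform rate, and one of order $(\log\log m)^{1+\varepsilon}$ does not. For a constant gauge $D$ and $\alpha_n=\lambda_n=1/(n+2)$, the worst-case residual is $(\log n)^{-\Theta(1/D)}$. The negative results use $\beta_n=1$ and $\mu_n$ uniformly as close to $1$ as one wishes.

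Two operators are needed for this to happen. If $\A=\B$, the steps of the unanchored method, divided by the step sizes, are nonincreasing in norm \cite{BL}. The residual is then $O(n^{-1/2})$ for all step sizes in $[1/R,R]$.

Uniformity is not the only thing that is lost.

\begin{theorem}\label{t:halt}
Let $R=2$, $\alpha_n=\lambda_n=1/(n+2)$ and $\beta_n=1$. There are a computable sequence of rationals $(\mu_n)\subset(1/2,2)$, linear maximal monotone operators $\A,\B$ on $\ell^2$ with computable resolvents, and a computable point $u=y_0$, such that every rate of asymptotic regularity for \eqref{MAR} computes the halting problem.
\end{theorem}

Both halves of Theorem~\ref{t:main} are about the same quantity. The squared step lengths of an unanchored orbit have a bounded sum. A large residual at a late time means that this sum has been concentrated in a short window. We show that concentration from a window of length $M^4$ into one of length $M$ costs a fraction of order $1/D(M^4)$, and that a comparable concentration can be achieved at a comparable cost.

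Several tools are borrowed. The upper bound compares two orbits of an implicit scheme, in the spirit of \cite{Kob,NSV}, and then uses Widman's hole-filling argument \cite{Wid}. The lower bound uses the interconnection of passive systems \cite{Wil}, the complementary sequences of Golay, Shapiro and Rudin \cite{Gol,Rud}, and the lattice filter that compresses them \cite{Bud}. The idea of cascading energy towards short scales by switching between two flows also underlies the examples of anomalous dissipation in \cite{DEIJ}. The coding of the halting problem is the usual one going back to Specker (cf.\ \cite{Neu}).

Section~\ref{s:prelim} collects notation and elementary estimates. Rates are obtained in Section~\ref{s:upper} and lower bounds in Section~\ref{s:lower}. Error terms are added in Section~\ref{s:errors}, and Section~\ref{s:final} comments on the scope of the results.

\section{Preliminaries}\label{s:prelim}

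\subsection{Monotone operators and resolvent functions}

We use the following standard facts \cite{BC}. The resolvent $J^\A_\gamma:=(\Id+\gamma\A)^{-1}$ is firmly nonexpansive, which for a mapping $T$ means
\[
\norm{Tx-Ty}^2+\norm{(x-Tx)-(y-Ty)}^2\leq\norm{x-y}^2.
\]
Hence $r$ is $1$-Lipschitz, and $\|x-J^\A_\gamma x\|\leq\norm{x-q}$ for $q\in S$. Furthermore,
\begin{equation}\label{e:res}
\|x-J^\A_\gamma x\|\leq\gamma\norm a\ \text{ if }a\in\A x,\qquad
\|J^\A_{\gamma'}x-J^\A_\gamma x\|\leq\Big|1-\frac{\gamma'}\gamma\Big|\,\|x-J^\A_\gamma x\|.
\end{equation}
A monotone operator $\A$ is maximal if and only if $\Id+\A$ is onto. In particular, monotone linear maps on finite-dimensional spaces are maximal monotone.

\subsection{Quantitative notions}

\begin{definition}
A function $\Phi:\N\to\N$ is a \emph{rate of convergence} for $a_n\to0$ if $|a_n|\leq1/(k+1)$ whenever $n\geq\Phi(k)$. A \emph{rate of asymptotic regularity} for $(y_n)$ is a rate of convergence for $r(y_n)\to0$.
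\end{definition}

\begin{notation}
The letters $c,C$ denote positive absolute constants, and $c_R,C_R$ denote positive constants depending only on $R$. Their values may change from line to line. Intervals of indices consist of integers. Bounds $N$ of instances are positive integers.
\end{notation}

For every gauge and every $n\geq2$ we have
\begin{equation}\label{e:Sigma}
\Sigma_D(n)\leq1+\log_2\log_2n\qquad\text{and}\qquad\Sigma_D(n^2)\leq\Sigma_D(n)+1.
\end{equation}

\subsection{Quantitative lemmas}

A \emph{free orbit} is a sequence with $z_{2i+1}=J^\A_{\beta_i}z_{2i}$ and $z_{2i+2}=J^\B_{\mu_i}z_{2i+1}$, starting at some even index. For such an orbit we put
\[
d_i:=\norm{z_{2i}-z_{2i+1}}^2+\norm{z_{2i+1}-z_{2i+2}}^2,\qquad E(I):=\sum_{i\in I}d_i.
\]

\begin{lemma}\label{l:basic}
Consider an instance with bound $N$, witnessed by $q\in S$, and a free orbit $(z_j)$.
\begin{enumerate}[$(i)$]
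\item $d_i\leq\norm{z_{2i}-q}^2-\norm{z_{2i+2}-q}^2$.
\item For $z\in\{z_{2i},z_{2i+1},z_{2i+2}\}$ and $\gamma>0$, both $J^\A_\gamma$ and $J^\B_\gamma$ move $z$ by at most $(\gamma R+2)\sqrt{d_i}$. In particular $r(z)\leq3\sqrt{d_i}$.
\item $\norm{y_j-q}\leq N$ for all $j$. If $z_{2s}=y_{2s}$, then $\norm{y_j-z_j}\leq2N\sum_{i=s}^n(\alpha_i+\lambda_i)$ for $2s\leq j\leq2n+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part $(i)$ is firm nonexpansiveness, and $(iii)$ follows by induction from nonexpansiveness. The sets $\A z_{2i+1}$ and $\B z_{2i+2}$ contain vectors of norm at most $R\sqrt{d_i}$. The three points in $(ii)$ are within $2\sqrt{d_i}$ of each other. So $(ii)$ follows from \eqref{e:res} and the nonexpansiveness of $\Id-J^\A_\gamma$ and $\Id-J^\B_\gamma$.
\end{proof}

In the next lemma a point of the orbit plays the part of the common zero.

\begin{lemma}\label{l:fejer}
Let the step sizes lie in $[1/R,R]$. For a free orbit, an interval $I=[s,t)$ and any index $p$,
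\[
E(I)\leq C_R\left(\norm{z_{2s}-z_{2p}}^2+|I|^2d_p\right).
\]
\end{lemma}
\begin{proof}
Put $\eta:=(R^2+2)\sqrt{d_p}$ and $\delta_j:=\norm{z_j-z_{2p}}$. Each resolvent used by the orbit moves $z_{2p}$ by at most $\eta$. Hence $\delta_{j+1}\leq\delta_j+\eta$. Firm nonexpansiveness, applied to $z_j$ and $z_{2p}$, gives
\[
\tfrac12\norm{z_j-z_{j+1}}^2\leq\delta_j^2-\delta_{j+1}^2+2\eta\delta_{j+1}+\eta^2.
\]
Sum over $2s\leq j<2t$, using $\delta_{j+1}\leq\delta_{2s}+2|I|\eta$.
\end{proof}

\section{Rates of asymptotic regularity for \texorpdfstring{\eqref{MAR}}{MAR*}}\label{s:upper}

\subsection{Balanced step sizes}

The key estimate compares a free orbit with a translate of itself. Each operator is given its own clock, and the discrepancy measures how far apart the two clocks can be.

\begin{lemma}\label{l:shift}
Let the step sizes lie in $[1/R,R]$, let $I=[s,t)$ and let $\Delta\geq\max\{1,\Delta(I)\}$. For every free orbit and every $p\in I$,
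\[
\norm{z_{2t}-z_{2p}}^2\leq C_R\left(\Delta+\frac{(t-p)^2}{|I|}\right)E(I).
\]
\end{lemma}
\begin{proof}
Let $\rho$ attain the minimum in the definition of $\Delta(I)$. For $s\leq i\leq t$ put
\[
\sigma_i:=\sum_{j=s}^{i-1}\beta_j,\qquad\tau_i:=\rho\sum_{j=s}^{i-1}\mu_j,\qquad v_i:=\min\{\sigma_i,\tau_i\}.
\]
Then $|\sigma_i-\tau_i|\leq\Delta$. Define step functions $a,b:\R\to H$ by
\[
a:=\frac{z_{2i}-z_{2i+1}}{\beta_i}\ \text{ on }[\sigma_i,\sigma_{i+1}),\qquad
b:=\frac{z_{2i+1}-z_{2i+2}}{\rho\mu_i}\ \text{ on }[\tau_i,\tau_{i+1})\qquad(i\in I),
\]
and by zero elsewhere. The function $g:=\norm a+\norm b$ satisfies $\norm g_2^2\leq2R^3E(I)$. Let $X(v):=z_{2s}-\int_0^v(a+b)$. We have
\begin{equation}\label{e:clocks}
z_{2i}=z_{2s}-\int_0^{\sigma_i}a-\int_0^{\tau_i}b,\qquad
z_{2i+1}=z_{2s}-\int_0^{\sigma_{i+1}}a-\int_0^{\tau_i}b.
\end{equation}
Hence $\norm{z_{2i}-X(v_i)}^2\leq\Delta\norm g_2^2$ for $s\leq i\leq t$.

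Put $T:=v_t\geq R^{-3}|I|$, $h:=v_t-v_p\leq R^3(t-p)$ and $\psi(v):=\norm{X(v+h)-X(v)}^2$. It suffices to prove that
\begin{equation}\label{e:psi}
\psi(T-h)\leq\left(\frac{2h^2}T+16\Delta'\right)\norm g_2^2,\qquad\text{where }\Delta':=\Delta+R^3.
\end{equation}
If $h\geq T/2$, this follows from the Cauchy--Schwarz inequality. So let $h<T/2$. Since $\int\psi\leq h^2\norm g_2^2$, there is $v_*\in[0,T-h]$ with $\psi(v_*)\leq2h^2\norm g_2^2/T$.

Let $\Gamma(v):=\int_{v-\Delta'}^{v+\Delta'}g$, so that $\norm\Gamma_2\leq2\Delta'\norm g_2$. By \eqref{e:clocks}, for each $v\in[0,T)$ there are points $\xi,\xi'$ of the orbit, both within $\Gamma(v)$ of $X(v)$, with $a(v)\in\A\xi$ and $\rho b(v)\in\B\xi'$. Monotonicity of $\A$ and of $\B$ therefore gives, for almost every $v\in[0,T-h]$,
\begin{align*}
\psi'(v)&=-2\ip{X(v+h)-X(v),\,a(v+h)-a(v)+b(v+h)-b(v)}\\
&\leq2\big(\Gamma(v+h)+\Gamma(v)\big)\big(g(v+h)+g(v)\big).
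\end{align*}
The integral of the last expression is at most $8\norm\Gamma_2\norm g_2\leq16\Delta'\norm g_2^2$. Integrating from $v_*$ to $T-h$ proves \eqref{e:psi}.
\end{proof}

\begin{theorem}\label{t:upper}
Consider an instance with bound $N$ and $D$-balanced step sizes. For $2\leq L\leq n$ and $j\in\{2n,2n+1\}$,
\[
r(y_j)\leq C_RN\,e^{-c_R\Sigma_D(L)}+2N\sum_{i=n-L+1}^n(\alpha_i+\lambda_i).
\]
\end{theorem}
\begin{proof}
Start a free orbit at $y_{2(n-L+1)}$, and put $E_M:=E([n+1-M,n+1))$ for $M\leq L$. By Lemma~\ref{l:basic}, $E_L\leq N^2$.

Suppose that $M\geq2$ and $M^4\leq L$. Let $t:=n+1-M$ and $I:=[n+1-M^4,t)$. Then $|I|\geq M^4/2\geq M^2$ and $E(I)=E_{M^4}-E_M$. Among the last $M^2$ indices of $I$ there is $p$ with $M^2d_p\leq E(I)$. Lemma~\ref{l:shift} gives $\norm{z_{2t}-z_{2p}}^2\leq C_RD(M^4)E(I)$. By Lemma~\ref{l:fejer}, applied on $[t,n+1)$,
\[
E_M\leq C_RD(M^4)\,(E_{M^4}-E_M),\qquad\text{and hence}\qquad E_M\leq e^{-c_R/D(M^4)}E_{M^4}.
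\]
Iterate this with $M=2,2^4,2^{16},\dots$ The exponents collect the terms of $\Sigma_D(L)$ with even index at least $2$. As $D$ is nondecreasing, these add up to at least $\Sigma_D(L)/2-1$. Thus $d_n\leq E_2\leq C_RN^2e^{-c_R\Sigma_D(L)}$, and Lemma~\ref{l:basic} completes the proof.
\end{proof}

\begin{corollary}\label{c:rate}
Assume that $\Sigma_D(n)\to\infty$, and let $\varphi$ be a rate of convergence for both $\alpha_n\to0$ and $\lambda_n\to0$. With the constants of Theorem~\ref{t:upper}, let $L(k)\geq2$ be such that $C_RNe^{-c_R\Sigma_D(L(k))}\leq\frac1{2(k+1)}$. Then
\[
\Phi(k):=2\varphi\big(8NL(k)(k+1)\big)+2L(k)
\]
is a rate of asymptotic regularity for all instances with bound $N$ and all $D$-balanced step sizes.
\end{corollary}
\begin{proof}
For $j\geq\Phi(k)$, each of the two terms in Theorem~\ref{t:upper} is at most $\frac1{2(k+1)}$.
\end{proof}

This proves $(i)\Rightarrow(ii)$ in Theorem~\ref{t:main}. For \eqref{e:upper}, assume $\vartheta\leq1$ and take $L=\lfloor n^{\vartheta/2}\rfloor$. By \eqref{e:Sigma}, $\Sigma_D(L)=\Sigma_D(n)-O(1)$. The sum of the weights is $O(n^{-\vartheta/2})$, which is negligible, again by \eqref{e:Sigma}.

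\subsection{Slowly varying step sizes}

Under $(C_4)$ and $(C_5)$ the step sizes can be frozen on long windows, and they need not be bounded above. The next result turns the quasi-rate of \cite[Section~3.2]{DP} into a rate.

\begin{proposition}\label{p:slow}
Let $\varphi$ be a common rate of convergence for the four limits in $(C_1)$, $(C_2)$, $(C_4)$ and $(C_5)$. Put $L:=(12N(k+1))^4$ and $K:=16NL^2(k+1)$. Then $\Phi(k):=2\varphi(K)+2L$ is a rate of asymptotic regularity for every instance with bound $N$.
\end{proposition}
\begin{proof}
Let $j\geq\Phi(k)$, $n:=\lfloor j/2\rfloor$ and $s:=n-L+1$. Start a free orbit at $y_{2s}$ with the constant step sizes $\beta_s,\mu_s$. For $s\leq i\leq n$, the ratios $\beta_i/\beta_s$ and $\mu_i/\mu_s$ are within $2L/K$ of $1$. By \eqref{e:res}, each application of a resolvent increases the distance between the two sequences by at most $2N/K+2LN/K$. So $\norm{y_j-z_j}\leq8NL^2/K=\frac1{2(k+1)}$.

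The numbers $\norm{z_{2i+2}-z_{2i}}^2$ are nonincreasing and have sum at most $2N^2$. Hence $\norm{z_{2n+2}-z_{2n}}\leq N\sqrt{2/L}$. Lemma~\ref{l:basic} now gives $d_n\leq2N^2\sqrt{2/L}$ and $r(z_j)\leq6NL^{-1/4}=\frac1{2(k+1)}$.
\end{proof}

\section{Lower bounds for \texorpdfstring{\eqref{MAR}}{MAR*}}\label{s:lower}

Throughout this section $\beta_n=1$ and $D$ is a fixed gauge. For a power of two $P\geq8$ put
\[
a(P):=\min\{D(\sqrt P),\sqrt P\},\qquad h^P_n:=\frac{a(P)}{2P}\cos\frac{2\pi n}P.
\]
A \emph{block} is either the single term $1$, or a string $(1+h^P_0,\dots,1+h^P_{P-1})$ with $P^{-1/2}\leq1-1/R$. A finite or infinite sequence is \emph{admissible} if it is a concatenation of blocks.

\begin{lemma}\label{l:adm}
If $(\mu_n)$ is admissible, then $\mu_n\in(1/R,R)$ and the step sizes are $D$-balanced.
\end{lemma}
\begin{proof}
The first claim follows from $|h^P_n|\leq1/(2\sqrt P)$. For the second take $\rho=1$. The sum of $\mu_i-1$ over a complete block is zero. Consider a part of a block with at most $m$ terms. The modulus of the sum over it is at most $ma(P)/(2P)\leq1/2$ if $m\leq\sqrt P$, and at most $a(P)/2\leq D(m)/2$ otherwise. An interval contains at most two incomplete blocks.
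\end{proof}

The main result of this section is the following.

\begin{theorem}\label{t:lower}
Assume $(C_1)$ and $(C_2)$. Let $\varepsilon>0$ and positive numbers $\mu_0,\dots,\mu_{n_0-1}$ be given. For all sufficiently large $n$ there are
\begin{enumerate}[$(i)$]
\item monotone linear maps $\A,\B$ on a finite-dimensional space, and a unit vector $u$ with $\B u=0$ and $\norm{\A u}\leq\varepsilon$,
\item an admissible string $\mu_{n_0},\dots,\mu_{n_1-1}$ and an index $i\in[n,n_1)$,
\end{enumerate}
such that the iteration \eqref{MAR} with $y_0=u$ satisfies $r(y_{2i+1})\geq c_R\,e^{-C\Sigma_D(n)}$.
\end{theorem}

We first derive the results stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{t:main}]
The implication $(i)\Rightarrow(ii)$ and the bound \eqref{e:upper} were proved in Section~\ref{s:upper}, and $(ii)\Rightarrow(iii)$ is clear. Theorem~\ref{t:lower} with $n_0=0$ gives \eqref{e:lower}, on continuing the string by ones.

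Suppose that $(i)$ fails, so that $\Sigma_D$ is bounded. Apply Theorem~\ref{t:lower} repeatedly, each time extending the string constructed so far. This produces a single admissible sequence $(\mu_n)$ and a sequence of instances with bound $1$ whose residuals exceed a fixed positive number at arbitrarily late times. So $(iii)$ fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:halt}]
Take $D(m)=m$, and fix a rational $c_1>0$ smaller than $c_2e^{-C\Sigma_D(n)}$ for all $n$, where $c_2$ is the constant $c_R$ of Theorem~\ref{t:lower} for $R=2$. We define $(\mu_n)$ in stages, starting with $m_0=0$. Suppose that rationals $\mu_0,\dots,\mu_{m_k-1}$ have been chosen. Search for
\begin{itemize}
\item a continuation by rationals in $(1/2,2)$, up to some length $m_{k+1}$, and an index $i_k\in[m_k,m_{k+1})$,
\item rational matrices $\A_k,\B_k$, of some size $l_k$, with positive definite symmetric parts,
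\end{itemize}
with the following properties. Both matrices map the first basis vector to a vector of norm less than $2^{-k}$, and $r(y_{2i_k+1})>c_1$ when $u=y_0$ is that basis vector. These conditions are decidable and open. By Theorem~\ref{t:lower} they have a real solution, after adding a small multiple of the identity to the matrices. So the search terminates. Note that $i_k\geq k$.

Let $(\mathbf e_{j,l})$ be the standard basis of $\ell^2(\N\times\N)$. If the $j$-th Turing machine halts at step $k$, let $\A,\B$ act as $\A_k,\B_k$ on the span of $\mathbf e_{j,0},\mathbf e_{j,k+1},\dots,\mathbf e_{j,k+l_k-1}$. Let them vanish on all remaining basis vectors. On their natural domains these orthogonal sums are monotone and $\Id+\A$, $\Id+\B$ are onto, so they are maximal monotone.

The resolvents are linear contractions, so it is enough to compute them on basis vectors. For $l\geq1$, running machine $j$ for $l$ steps decides whether $\mathbf e_{j,l}$ belongs to one of the above spans, and finds that span if it does. If the machine has not halted after $k$ steps, then $J^\A_\gamma$ and $J^\B_\gamma$ move $\mathbf e_{j,0}$ by at most $\gamma2^{-k}$, by \eqref{e:res}. Hence the resolvents are computable.

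Take $u=y_0:=\sum_j2^{-j-1}\mathbf e_{j,0}$. The iteration splits over $j$. If machine $j$ halts at step $k$, then $r(y_{2i_k+1})>c_12^{-j-1}$. Every rate of asymptotic regularity $\Phi$ therefore satisfies $k<\Phi(\lceil2^{j+1}/c_1\rceil)$, and so decides the halting problem.
\end{proof}

The rest of the section proves Theorem~\ref{t:lower}. We build $\A$ and $\B$ by connecting small linear systems. The step sizes will operate switches in these systems, so that a long weak signal is turned into a short strong one.

\subsection{Networks}

\begin{definition}
A \emph{network} consists of finite-dimensional real Hilbert spaces $K,U,V$ and linear maps $\A,\B:K\to K$, $F:U\to K$, $G:K\to V$ and $Q:U\to V$, such that $\B$ is monotone and
\begin{equation}\label{e:passive}
2\ip{\A x-Ff,x}\geq\norm{Gx+Qf}^2-\norm f^2\qquad(x\in K,\ f\in U).
\end{equation}
It is \emph{scalar} if $U=V=\R$. Given positive step sizes $(\mu_n)$ and an input $f\in\ell^2(\N;U)$, its output $\mathcal Nf$ is defined by
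\begin{equation}\label{e:run}
x_0=0,\qquad p_n=J^\A_1(x_n+Ff_n),\qquad x_{n+1}=J^\B_{\mu_n}p_n,\qquad(\mathcal Nf)_n=Gp_n+Qf_n.
\end{equation}
\end{definition}

Taking $f=0$ in \eqref{e:passive} shows that $\A$ is monotone. Since $x_n=p_n+(\A p_n-Ff_n)$, we also get
\[
\norm{x_{n+1}}^2+\norm{(\mathcal Nf)_n}^2\leq\norm{x_n}^2+\norm{f_n}^2.
\]
Thus, \emph{for any step sizes, $\mathcal N$ is a linear contraction on $\ell^2$}. It is also causal: the output up to time $n$ depends only on the input up to time $n$.

Every linear contraction $Q:U\to V$ is a network with $K=\{0\}$, and direct sums of networks are networks. So is a composition $\mathcal N_2\mathcal N_1$. It is realized on $K_1\oplus K_2$ by $\B=\B_1\oplus\B_2$, $Q=Q_2Q_1$ and
\[
\A(x,x')=(\A_1x,\ \A_2x'-F_2G_1x),\qquad Ff=(F_1f,\ F_2Q_1f),\qquad G(x,x')=Q_2G_1x+G_2x'.
\]
Inequality \eqref{e:passive} follows by adding the inequalities of the two factors.

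Signals are extended by zero to negative times. We write $(\Sh f)_n:=f_{n-1}$ and $\TV(f):=\sum_n|f_n-f_{n-1}|$. The \emph{pulse} on an interval $I$ is the unit vector $\p_I:=|I|^{-1/2}1_I$. Let $\mathcal U$ be the scalar network with $K=\R$, $\A=F=G=1$ and $\B=Q=0$. Its powers act as approximate delays.

\begin{lemma}\label{l:delay}
For $d\geq1$ and a finitely supported scalar signal $f$,
\[
\|\mathcal U^df-\Sh^df\|^2\leq2\sqrt{2d}\,\norm f_\infty\TV(f).
\]
If $f\in\ell^2$ vanishes before time $t$, then the part of $\mathcal U^df$ before time $t+d/2$ has norm at most $8\norm f/d$.
\end{lemma}
\begin{proof}
We have $\mathcal U=\sum_{k\geq0}2^{-k-1}\Sh^k$. Hence $\mathcal U^d=\mathbb E\,\Sh^X$ for a random variable $X\geq0$ with mean $d$ and variance $2d$. The first claim follows from Jensen's inequality and $\|\Sh^kf-\Sh^df\|^2\leq2|k-d|\norm f_\infty\TV(f)$. The second follows from Chebyshev's inequality.
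\end{proof}

\subsection{A switch}

The next network multiplies slowly varying signals by a constant, which depends on whether the step sizes oscillate. The two operators nearly cancel each other when $\mu_n=1$. Oscillating step sizes spoil this cancellation and excite a resonance.

\begin{lemma}\label{l:switch}
Let $P\geq8$ be a power of two and $a:=a(P)$. There is $Z\geq1+a^2/512$ such that, for every $\kappa\in[1,Z]$, some scalar network $\mathcal M$ satisfies
\begin{equation}\label{e:switch}
\norm{\mathcal Mf-\phi f}\leq C\left(P^{-1}\norm f+P^4\,\TV(f)\right)
\end{equation}
for all finitely supported $f$, in each of the following cases:
\begin{enumerate}[$(i)$]
\item $\mu_n=1$ on the support of $f$, and $\phi=\frac{\kappa-1}{\kappa+1}$;
\item for some $t$, $\mu_n=1+h^P_{n-t}$ on the support of $f$, and $\phi=\frac{\kappa-Z}{\kappa+Z}$.
\end{enumerate}
The remaining step sizes are arbitrary. Moreover, $\norm F\leq1$ and $Q=-1$.
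\end{lemma}
\begin{proof}
Put $\nu:=2\pi/P$ and $\omega:=\tan\nu$. Let $h_n:=0$ in case $(i)$ and $h_n:=h^P_{n-t}$ in case $(ii)$, and write $m_n:=1+h_n$. A bar denotes the mean over a period. Let $(\zeta_n)\subset\mathbb C$ be the $P$-periodic solution of
\begin{equation}\label{e:zeta}
(1+\mathrm i\omega)\zeta_{n+1}=\zeta_n-h_n,
\end{equation}
and put $Z':=\overline{m^2}-\overline{h\re\zeta}$. Taking squared moduli in \eqref{e:zeta} and averaging gives
\[
Z'=1+\tfrac12\overline{h^2}+\tfrac12\omega^2\,\overline{|\zeta|^2}.
\]
In case $(i)$, $\zeta=0$ and $Z'=1$. In case $(ii)$ we define $Z:=Z'$. Here $\zeta_n=\zeta^+e^{\mathrm i\nu(n-t)}+\zeta^-e^{-\mathrm i\nu(n-t)}$, where
\[
\left((1+\mathrm i\omega)e^{\pm\mathrm i\nu}-1\right)\zeta^\pm=-\frac a{4P}.
\]
As $1+\mathrm i\omega=e^{\mathrm i\nu}/\cos\nu$, we have $|\zeta^+|\leq|\zeta^-|$ and $\omega|\zeta^-|=\frac a{4P}\cot\frac\pi P\in[a/16,a]$. Therefore $1+a^2/512\leq Z\leq3P$ and $|\zeta_n|\leq P^2$.

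Let $\epsilon:=P^{-4}$ and $\gamma:=\kappa\epsilon^2$. On $K:=\R\times\mathbb C$ define
\begin{gather*}
\A(X,\xi):=(\gamma X+\epsilon\re\xi,\ \mathrm i\omega\xi-\epsilon X),\qquad\B(X,\xi):=(-\epsilon\re\xi,\ \epsilon X),\\
Ff:=(\sqrt{2\gamma}f,0),\qquad G(X,\xi):=\sqrt{2\gamma}X,\qquad Q:=-1.
\end{gather*}
Then $\B$ is skew and \eqref{e:passive} holds with equality. For $p=(X,\xi)$,
\[
\norm{p+\A p}^2\geq\norm p^2+2\gamma X^2+\tfrac12\omega^2|\xi|^2-\epsilon^2X^2\geq(1+\epsilon^2)\norm p^2.
\]
Hence $\|J^\A_1\|\leq1-\epsilon^2/4$.

We now write down an approximate periodic response to the constant input $1$. By the definition of $Z'$, the recursion
\[
\chi_0=0,\qquad\chi_{n+1}-\chi_n=m_n\re\zeta_n-\re\zeta_{n+1}-m_n^2+Z'
\]
defines a $P$-periodic sequence, and $|\chi_n|\leq CP^3$. Put $Y:=\sqrt{2\gamma}/(\epsilon^2(\kappa+Z'))$ and
\begin{align*}
\widetilde p_n&:=Y\left(1+\epsilon^2\chi_n,\ \epsilon\zeta_n\right),\\
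\widetilde x_{n+1}&:=Y\left(1+\epsilon^2\chi_n+\epsilon^2m_n(\re\zeta_n-m_n),\ \epsilon(\zeta_n-m_n)\right).
\end{align*}
Substitution, using \eqref{e:zeta} and the recursion for $\chi$, gives
\begin{align*}
(\Id+m_n\B)\widetilde x_{n+1}-\widetilde p_n&=Y\epsilon^3\left(0,\ m_n\chi_n+m_n^2(\re\zeta_n-m_n)\right),\\
(\Id+\A)\widetilde p_{n+1}-\widetilde x_{n+1}-F1&=Y\epsilon^3\left(\kappa\epsilon\chi_{n+1},\ -\chi_{n+1}\right).
\end{align*}
Consequently
\begin{equation}\label{e:defect}
\left\|\widetilde p_{n+1}-J^\A_1\left(J^\B_{m_n}\widetilde p_n+F1\right)\right\|\leq CY\epsilon^3P^3.
\end{equation}
Also $\norm{\widetilde p_n}+\norm{F1}\leq CY$ and $\sqrt{2\gamma}\,Y=2\kappa/(\kappa+Z')\leq2$. In particular $|G\widetilde p_n-1-\phi|\leq C\epsilon^2P^3$.

Let $(p_n)$ be given by \eqref{e:run} for the input $f$, and put $\delta_n:=\norm{p_n-f_n\widetilde p_n}$ and $\delta_{-1}:=0$. Multiply \eqref{e:defect} by $|f_n|$. Since $\mu_n=m_n$ whenever $f_n\neq0$, we obtain
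\[
\delta_{n+1}\leq(1-\epsilon^2/4)\,\delta_n+CY\epsilon^3P^3|f_n|+CY|f_{n+1}-f_n|\qquad(n\geq-1).
\]
The sequence $((1-\epsilon^2/4)^k)_k$ has $\ell^1$ norm $4/\epsilon^2$ and $\ell^2$ norm at most $2/\epsilon$. By Young's inequality,
\[
\sqrt{2\gamma}\,\norm\delta_2\leq C\left(\epsilon P^3\norm f+\epsilon^{-1}\TV(f)\right).
\]
Finally, $|(\mathcal Mf)_n-\phi f_n|\leq\sqrt{2\gamma}\,\delta_n+C\epsilon^2P^3|f_n|$, and \eqref{e:switch} follows.
\end{proof}

\subsection{Compressing a pulse}

For a power of two $\ell$, let $P(\ell)$ be the power of two with $P(\ell)^{12}\leq\ell<(2P(\ell))^{12}$. We only consider $\ell\geq2^{36}$ large enough that $P(\ell)^{-1/2}\leq1-1/R$. In the next two lemmas, the step sizes outside the prescribed interval are arbitrary.

\begin{lemma}\label{l:stage}
Let $t\in\N$ and $P:=P(\ell)$. There are a scalar network $\mathcal C$, an admissible choice of step sizes on $[t,t+2\ell)$, and $\Lambda\in[e^{-C/a(P)},1]$ such that
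\[
\left\|\mathcal C\,\p_{[t,t+\ell)}-\Lambda\,\p_{[t+2\ell,\,t+2\ell+\ell/P)}\right\|\leq C/P.
\]
\end{lemma}
\begin{proof}
Take the switch $\mathcal M$ with $\kappa=\sqrt Z$. Its two multipliers are $\pm\Lambda$, where $\Lambda:=(\sqrt Z-1)/(\sqrt Z+1)$. We have $\log(1/\Lambda)\leq2/(\sqrt Z-1)\leq C/a(P)$.

Write $P=2^J$ and $m:=\ell/P$, so that $P$ divides $m$. Define the Golay--Rudin--Shapiro signals by
\[
\mathbf f_0=\mathbf g_0=1_{[0,m)},\qquad\mathbf f_{k+1}=\mathbf f_k+\Sh^{2^km}\mathbf g_k,\qquad\mathbf g_{k+1}=\mathbf f_k-\Sh^{2^km}\mathbf g_k.
\]
The signals $\mathbf f_k,\mathbf g_k$ take the values $\pm1$ on $[0,2^km)$, and are constant between consecutive multiples of $m$. On $[t,t+2\ell)$, let $\mu_n:=1$ where $\Sh^t\mathbf f_J+\Sh^{t+\ell}\mathbf g_J$ equals $1$, and $\mu_n:=1+h^P_{n-t}$ where it equals $-1$. This choice is admissible.

The network $\mathcal C$ is the composition of the steps below, in which a delay by $d$ is realized by $\mathcal U^d$. We record the \emph{ideal} signals, which result from the input $\p_{[t,t+\ell)}$ when the delays and switches are exact.
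\begin{enumerate}
\item Apply $f\mapsto(f,f)/\sqrt2$ and delay the second channel by $\ell$. This gives $(2\ell)^{-1/2}(1_{[t,t+\ell)},1_{[t+\ell,t+2\ell)})$.
\item Apply $\mathcal M\oplus\mathcal M$ and delay the first channel by $\ell$. This gives $\Lambda(2\ell)^{-1/2}\Sh^{t+\ell}(\mathbf f_J,\mathbf g_J)$.
\item For $k=J-1,\dots,0$, apply $(f,g)\mapsto(f+g,f-g)/\sqrt2$ and delay the first channel by $2^km$. Each such step sends $(\mathbf f_{k+1},\mathbf g_{k+1})$ to $\sqrt2\,\Sh^{2^km}(\mathbf f_k,\mathbf g_k)$. The result is $\Lambda(2m)^{-1/2}\Sh^{t+2\ell-m}(\mathbf f_0,\mathbf g_0)$.
\item Apply $(f,g)\mapsto(f+g)/\sqrt2$ and delay by $m$. This gives $\Lambda\p_{[t+2\ell,\,t+2\ell+m)}$.
\end{enumerate}
All factors are contractions. So the total error is at most the sum of the errors that they make on the ideal signals.

Split the ideal input of each switch according to the two cases of Lemma~\ref{l:switch}. Each part has norm at most $1$ and variation at most $2P/\sqrt\ell$. The switches therefore contribute at most $C(P^{-1}+P^5/\sqrt\ell)\leq C/P$.

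The ideal input of each delay is bounded by $m^{-1/2}$ and has at most $2P$ jumps. By Lemma~\ref{l:delay}, each of the $J+3$ delays contributes at most $C(P^2/\sqrt\ell)^{1/2}\leq CP^{-2}$.
\end{proof}

\begin{lemma}\label{l:chain}
There is $\ell_*$, depending only on $R$, with the following property. For every power of two $\ell\geq\ell_*$ and every $t\in\N$, there are a scalar network $\mathcal C$, an admissible choice of step sizes on $[t,t+4\ell)$, and an interval $I_*\subseteq[t,t+4\ell)$ with $|I_*|\leq\ell_*$, such that
\[
\ip{\mathcal C\,\p_{[t,t+\ell)},\ \p_{I_*}}\geq e^{-C\Sigma_D(\ell)-C}.
\]
\end{lemma}
\begin{proof}
Starting from $\ell_1:=\ell$ and $t_1:=t$, put
\[
P_j:=P(\ell_j),\qquad\ell_{j+1}:=\ell_j/P_j,\qquad t_{j+1}:=t_j+2\ell_j.
\]
Stop at the first $J$ with $\ell_{J+1}<\ell_*$. Then $I_*:=[t_{J+1},t_{J+1}+\ell_{J+1})$ is contained in $[t,t+4\ell)$. Let $\mathcal C_j$ and $\Lambda_j$ be given by Lemma~\ref{l:stage} for $\ell_j$ and $t_j$. The step sizes are prescribed on the disjoint intervals $[t_j,t_{j+1})$, and we set them equal to $1$ on the rest of $[t,t+4\ell)$. Put $\mathcal C:=\mathcal C_J\cdots\mathcal C_1$ and $\Lambda:=\Lambda_1\cdots\Lambda_J$.

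We have $\ell_j^{1/24}\leq P_j\leq\ell_j^{1/12}$ and $\ell_{j+1}\leq\ell_j^{23/24}$. Hence
\begin{equation}\label{e:growth}
P_j\geq\ell_*^{(24/23)^{J-j}/24}.
\end{equation}
Since $\Lambda_j\geq e^{-C}$ and all the networks are contractions,
\[
\left\|\mathcal C\,\p_{[t,t+\ell)}-\Lambda\p_{I_*}\right\|\leq\sum_{j=1}^J\Lambda_1\cdots\Lambda_{j-1}\frac C{P_j}\leq\Lambda\sum_{j=1}^J\frac{Ce^{C(J-j+1)}}{P_j}.
\]
By \eqref{e:growth}, the right-hand side is at most $\Lambda/2$ once $\ell_*$ is large enough.

If $\sqrt{P_j}\in[2^{2^i},2^{2^{i+1}})$, then $24\cdot2^i\leq\log_2\ell_j<96\cdot2^i$. For each $i$, this happens for at most $C$ values of $j$. Thus
\[
\log\frac1\Lambda\leq C\sum_{j=1}^J\left(\frac1{D(\sqrt{P_j})}+\frac1{\sqrt{P_j}}\right)\leq C\Sigma_D(\ell)+C.\qedhere
\]
\end{proof}

\subsection{Putting it together}

It remains to produce the initial pulse from the anchor, and to deduce a large residual from a large output.

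\begin{proof}[Proof of Theorem~\ref{t:lower}]
\emph{Choice of the window.} Put $\theta_0:=1$ and $\theta_i:=1-(1-\lambda_{i-1})(1-\alpha_i)$ for $i\geq1$. Let $L$ be the least length of an interval $(s-L,s]\subseteq\N$ with $s\geq n$ on which the $\theta_i$ add up to at least $1$, and fix such an $s$. Then $L\leq n+1$. Since $\theta_i\to0$, we have $L\to\infty$ as $n\to\infty$. By minimality, $\sum_{s<i<s+L}\theta_i<1$.

Put $\Lambda_0:=e^{-C\Sigma_D(L)-C}$, with the constant of Lemma~\ref{l:chain}. Put $\eta:=c_0\Lambda_0$, where the absolute constant $c_0\leq1/60$ is fixed below. Let $\ell$ be the power of two in $(\eta L/2,\eta L]$, and $P:=P(\ell)$. By \eqref{e:Sigma}, $\Lambda_0\geq c(\log L)^{-C}$. So for large $n$ we have $n\geq n_0$, $\ell\geq\ell_*$ and $P\geq L^{1/13}$.

The interval $(s,s+L)$ contains at least $1/(30\eta)$ disjoint intervals of length $15\ell$. One of them, say $[t,n_1)$ with $n_1=t+15\ell$, satisfies
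\begin{equation}\label{e:mass}
\sum_{t\leq i<n_1}\theta_i\leq30\eta\leq\tfrac12.
\end{equation}

\emph{The operators.} Let $\mathcal G$ be the switch of Lemma~\ref{l:switch} for $P$ and $\kappa=1$. Its multiplier is $0$ in case $(i)$, and a number $\phi$ with $|\phi|\geq1/1025$ in case $(ii)$. Take $\mathcal C$, $I_*$ and the step sizes on $[t+10\ell,t+14\ell)$ from Lemma~\ref{l:chain}, applied at time $t+10\ell$. Put $\mu_i:=1+h^P_{i-t}$ on $[t,t+\ell)$, and $\mu_i:=1$ at all other $i\in[n_0,n_1)$. This string is admissible.

Let $\mathcal N:=\mathcal C\,\mathcal U^{10\ell}\mathcal G$, with state space $K$ and data $\A',\B',F,G,Q$. As $\mathcal U$ has $Q=0$, the formulas for a composition give $Q=0$ and $\norm{F1}\leq2$. On $H:=\R\oplus K$ define
\[
\A(X,x):=\left(X/L,\ \A'x-\sqrt{2/L}\,X\,F1\right),\qquad\B(X,x):=(0,\B'x),\qquad u:=(1,0).
\]
By \eqref{e:passive},
\begin{equation}\label{e:form}
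2\ip{\A(X,x),(X,x)}\geq|Gx|^2.
\end{equation}
So $\A$ and $\B$ are monotone. Also $\B u=0$, and $\norm{\A u}\leq\varepsilon$ for large $n$.

\emph{The iteration as a network.} By linearity, $y_1=J^\A_1u$ and
\[
y_{2i+1}=J^\A_1\left(\theta_iu+(1-\theta_i)J^\B_{\mu_{i-1}}y_{2i-1}\right)\qquad(i\geq1).
\]
Write $y_{2i+1}=(Y_i,w_i)$, $\Pi_i:=\prod_{j=1}^i(1-\theta_j)$, $\omega_i:=\theta_i\Pi_t/\Pi_i$ and $b:=(1+1/L)^{-1}$. Solving for the first coordinate gives
\begin{equation}\label{e:input}
f_i:=\sqrt{2/L}\;\frac{\Pi_t}{\Pi_i}Y_i=\sqrt{2/L}\,\sum_{k\leq i}\omega_kb^{i-k+1}\qquad(0\leq i<n_1).
\end{equation}
Put $f_i:=0$ for $i\geq n_1$. The vectors $p_i:=(\Pi_t/\Pi_i)w_i$, $i<n_1$, satisfy \eqref{e:run} for the network $\mathcal N$ with input $f$. By \eqref{e:mass},
\begin{equation}\label{e:output}
|Gw_i|=\frac{\Pi_i}{\Pi_t}\,|(\mathcal Nf)_i|\geq\tfrac12|(\mathcal Nf)_i|\qquad(t\leq i<n_1).
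\end{equation}

\emph{The input.} The sum $\sum_{k\leq i}\omega_k$ telescopes to $\Pi_t/\Pi_i$. It equals $1$ at $i=t$, and it is at most $1+60\eta\leq2$ for $i<n_1$. By \eqref{e:input} we have $\norm f\leq2$ and $\norm f_\infty\leq C/\sqrt L$, and the restriction of $f$ to any interval has variation at most $C/\sqrt L$. The choice of $s$ and $L$ gives
\[
Y_t\geq b^{2L}\Big(1-\prod_{s-L<k\leq t}(1-\theta_k)\Big)\geq e^{-2}(1-e^{-1})\geq\tfrac1{12}.
\]
Moreover, $|f_i-f_t|\leq\sqrt{2/L}\,(60\eta+\ell/L)$ for $t\leq i<t+\ell$. With $\sigma:=f_t\sqrt\ell$, it follows that
\begin{equation}\label{e:pulse}
\sqrt\eta/12\leq\sigma\leq2,\qquad\left\|f1_{[t,t+\ell)}-\sigma\p_{[t,t+\ell)}\right\|\leq C\eta\sigma.
\end{equation}

\emph{The output.} We split $f$ into four parts and estimate their contributions to $\ip{\mathcal Nf,\p_{I_*}}$.
\begin{enumerate}
\item The part on $[0,n_0)$ has norm at most $C\sqrt{n_0/L}$.
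\item On $[n_0,t)\cup[t+\ell,t+10\ell)$ the step sizes equal $1$. By Lemma~\ref{l:switch}, $\mathcal G$ maps this part to a signal of norm at most $C(P^{-1}+P^4/\sqrt L)\leq C/P$.
\item The part on $[t+10\ell,n_1)$ arrives too late. By causality and Lemma~\ref{l:delay}, its image under $\mathcal U^{10\ell}\mathcal G$ has norm at most $C/\ell$ on $[0,n_1)$. As $\mathcal C$ is causal, it contributes at most $C/\ell$.
\item For the part on $[t,t+\ell)$ we use \eqref{e:pulse}. Lemmas~\ref{l:delay} and~\ref{l:switch} give
\[
\left\|\mathcal U^{10\ell}\mathcal G\,\p_{[t,t+\ell)}-\phi\,\p_{[t+10\ell,\,t+11\ell)}\right\|\leq C/P,
\]
and then Lemma~\ref{l:chain} applies.
\end{enumerate}
Altogether,
\[
|\ip{\mathcal Nf,\p_{I_*}}|\geq\sigma\left(|\phi|\Lambda_0-C\eta\right)-C/P-C\sqrt{n_0/L}.
\]
Fix $c_0$ so small that $C\eta\leq|\phi|\Lambda_0/2$. The last two terms are bounded by a negative power of $L$. So for large $n$ the right-hand side is at least $c\Lambda_0^{3/2}$. Since $|I_*|\leq\ell_*$, inequalities \eqref{e:form} and \eqref{e:output} give an index $i\in I_*$ such that $y:=y_{2i+1}$ satisfies
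\[
\ip{\A y,y}\geq c_R\Lambda_0^3.
\]

\emph{The residual.} We have $y=J^\A_1w$ for some $w$ with $\norm w\leq1$. Hence $\norm y\leq1$ and $\norm{\A y}\leq1$. Let $z:=J^\A_{1/R}y$, so that $\norm z\leq1$ and $\A z=R(y-z)$. The quadratic form of $\A$ is nonnegative, and so
\[
\ip{\A y,y}\leq2\ip{\A z,z}+2\ip{\A(y-z),y-z}\leq2(R+1)\norm{y-z}\leq2(R+1)\,r(y).
\]
Thus $r(y_{2i+1})\geq c_R\Lambda_0^3$. Since $\Sigma_D(L)\leq\Sigma_D(n)+1$, the theorem follows.
\end{proof}

\section{A generalization with error terms}\label{s:errors}

The inexact method of \cite{BM13} is
\begin{equation}\label{MARe}\tag{\textsf{MAR}}
\begin{cases}
x_{2n+1}=J^{\A}_{\beta_n}\left(\alpha_nu+(1-\alpha_n)x_{2n}+e_n\right)\\
x_{2n+2}=J^{\B}_{\mu_n}\left(\lambda_nu+(1-\lambda_n)x_{2n+1}+e'_n\right).
\end{cases}
\end{equation}
Our lower bounds apply to it with $e_n=e_n'=0$. The upper bound involves only a finite window, and so it also extends.

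\begin{proposition}
Let $(x_n)$ be generated by \eqref{MARe} with $D$-balanced step sizes. Assume that $u$ and all the $x_n$ lie within distance $N$ of some $q\in S$. For $2\leq L\leq n$ and $j\in\{2n,2n+1\}$,
\[
r(x_j)\leq C_RN\,e^{-c_R\Sigma_D(L)}+\sum_{i=n-L+1}^n\big(2N(\alpha_i+\lambda_i)+\norm{e_i}+\norm{e_i'}\big).
\]
\end{proposition}
\begin{proof}
Start the free orbit in the proof of Theorem~\ref{t:upper} at $x_{2(n-L+1)}$. By nonexpansiveness, $\norm{x_j-z_j}$ is at most the displayed sum.
\end{proof}

If $\sum(\norm{e_i}+\norm{e_i'})\leq M$, the boundedness assumption holds with $N=M+\max\{\norm{u-q},\norm{x_0-q}\}$, rounded up. When $\Sigma_D(n)\to\infty$, a rate of convergence for the weights and the errors then gives a rate of asymptotic regularity, as in Corollary~\ref{c:rate}.

\section{Final remarks}\label{s:final}

The two quasi-rates of \cite{DP} turn out to have different status. The one obtained under $(C_4)$ and $(C_5)$ can be replaced by a rate, by Proposition~\ref{p:slow}. The one obtained without them cannot. By Theorem~\ref{t:main}, a uniform rate may fail to exist even if it is allowed to depend arbitrarily on all four parameter sequences. By Theorem~\ref{t:halt}, a computable rate may fail to exist for a single computable instance, although that iteration converges strongly by \cite[Theorem~8]{BM12}.

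Condition $(C_3)$ is not used in any of our proofs. In particular, Theorem~\ref{t:main} holds for the unanchored method, and no choice of weights tending to zero moves the threshold or improves on \eqref{e:lower}. Anchors with $\alpha_n=1/(n+2)$, which speed up asymptotic regularity for a fixed mapping, are of no help here.

Theorem~\ref{t:main} classifies gauges, and a particular sequence of step sizes can behave much better than the worst one allowed by its gauge. Constant step sizes are an example. We do not characterize the individual sequences that admit a uniform rate. Nor do we determine the constant in the exponent of $W_D(n)$, or the dependence on the dimension, which is unbounded in our examples.

\end{document}
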